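# THE MEMORY NEEDED FOR FAST ACCESS TO ALL GRADIENTS

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Yu showed that one stored point gives access, in $N$ queries, to all $N$ gradients of a maximum of nearly orthogonal affine functions, even behind the barrier of Marsden et al. We ask how much must be stored when $r$ of the gradients are arbitrary. A procedure has $M$ bits of memory, filled by unrestricted preprocessing, and may query a first-order oracle anywhere in $\mathbb R^d$.

Fix $0<\nu<1$ and $b\ge 8$, and let $N<d$ and $32\le r\le N^{1-\nu}$. Suppose that the affine functions have bounded coefficients and that the barrier has weight at most $d^b$. Suppose also that each affine function is the maximum, with margin $d^{-b}$, somewhere in the unit ball of the barrier's kernel. Finally, suppose that the remaining $N-r$ gradients and the rows of the barrier are orthonormal up to spectral error $d^{-\nu}$. We prove that the optimal worst-case number of queries is

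$$
\begin{cases}
2^{\Theta(d\log d)} & M\le c\,d\log d,\\
2^{\Theta(r\log d)} & C\,d\log d\le M\le c\,r^2\log d,\\
\Theta\!\left(rd^2\log d/M\right) & C(d+r^2)\log d\le M\le c\,rd\log d,\\
N & M\ge C\,rd\log d,
\end{cases}
\tag{1.1}
$$

with constants depending on $\nu$ and $b$. The upper bounds are deterministic. The lower bounds allow randomness and approximate output. If near orthonormality is weakened to a bounded condition number, only the third upper bound changes, by a factor $O(\log d)$.

## 2. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, $A^+$ for the pseudoinverse, and $[n]=\{1,\dots,n\}$. Logarithms are binary. The constants $c,C>0$, and those implicit in $O,\gtrsim,\asymp$, are absolute unless stated otherwise.

Throughout, $1\le r\le N<d$, $\kappa>1$ and $10\sqrt{\kappa d}\le 1/\varepsilon$. Put

$$
L=\log(1/\varepsilon),\qquad \rho=\frac{\kappa^2-1}{\kappa^2+1},\qquad K=\left\lceil \frac{L}{\log(1/\rho)}\right\rceil=O(\kappa^2L).
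$$

A number or vector is *moderate* if its size is at most $\varepsilon^{-O(1)}$. Thus $d$, $\kappa$ and $K$ are moderate. A moderate number can be stored to any fixed power of $\varepsilon$ in $O(L)$ bits.

## 3. Theories and proofs

Let $f_i(x)=\langle v_i,x\rangle-\gamma_i$, let $A$ have rows $a_1,\dots,a_p$ with $p\ge1$, and let

$$
F(x)=\max\Big\{\max_{i\in[N]}f_i(x),\ \Lambda\|Ax\|_\infty-1\Big\},\qquad x\in\mathbb R^d. \tag{3.1}
$$

The *pieces* of $F$ are the $f_i$ and the barrier pieces $\pm\Lambda\langle a_l,x\rangle-1$. At $x$, the oracle returns $F(x)$ and the gradient of the first maximal piece in a fixed order. A point *exposes* a piece with margin $\mu$ if that piece exceeds every other piece there by at least $\mu$.

**Assumption 1.**

(a) *$\|v_i\|\le2$, $|\gamma_i|\le1$ and $10\sqrt{\kappa d}\le\Lambda\le1/\varepsilon$.*

(b) *Each $f_i$ is exposed with margin $\varepsilon$ by some $x_i\in\mathbb B\cap\operatorname{Ker}A$.*

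(c) *There is $I\subseteq[N]$ with $|I|\ge N-r$ such that the matrix $W$ with rows $a_1,\dots,a_p$ and $v_j$, $j\in I$, has all eigenvalues of $WW^T$ in $[1/\kappa,\kappa]$.*

We call $f_j$ *regular* if $j\in I$ and *exceptional* otherwise.

We use the memory model of Marsden et al. [2], with preprocessing added. An *$M$-bit procedure* starts from a state in $\{0,1\}^M$ that may depend arbitrarily on $F$. At each step it computes a query from its state. From the state and the answer it then computes one output vector and a new state. All these maps may depend on the step number and on a public random string. The procedure *succeeds* if every $v_i$ is within $\varepsilon$ of some output.

Let $Q(M)$ be the least number of queries with which an $M$-bit procedure succeeds, with probability at least $1/2$, on every function satisfying Assumption 1 with at most $N$ pieces $f_i$. The example $v_i=e_i$, $\gamma_i=0$, $A=e_d^T$ shows that $Q(M)\ge N$.

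The closest earlier result is that of Yu [1], from whom we take the idea of storing a point where many pieces tie. Yu allows no exceptional gradients, and in that setting also obtains an efficient initialization with queries in $\mathbb B$. Our upper bounds use queries outside $\mathbb B$.

The tradeoffs [2–7] that followed the question of Woodworth and Srebro [8] concern minimization or feasibility without preprocessing. They do not give lower bounds for $Q$, since preprocessing can simply store a solution to those problems. We know of no earlier lower bound for the present problem, and we make no new claim about minimization.

The upper bounds rest on a Carathéodory argument: $r$ exceptional pieces can prevent at most $r+1$ regular pieces from tying. For $j\in I$, let $v_j^*$ be the column of $W^+$ corresponding to $v_j$. Then

$$
Av_j^*=0,\qquad \langle v_l,v_j^*\rangle=\mathbf 1_{l=j}\quad(l\in I),\qquad \|v_j^*\|\le\sqrt\kappa. \tag{3.2}
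$$

**Lemma 2.** *Let $x\in\mathbb B\cap\operatorname{Ker}A$, $I'\subseteq I$ and $t\le3$, with $f_j(x)\le t$ for all $j\in I'$. There is $y\in\operatorname{Ker}A$ with $\|y\|\le1+12N\sqrt\kappa$ such that*

- *$f_j(y)=f_j(x)$ for $j\notin I'$;*
- *$f_j(y)\le t$ for $j\in I'$, with strict inequality for at most $r+1$ indices.*

*Proof.* Put $\lambda_j=t-f_j(x)\in[0,6]$ for $j\in I'$. Consider the vectors $\lambda'\in\mathbb R_{\ge0}^{I'}$ satisfying

$$
\sum_j(\lambda_j-\lambda_j')=0,\qquad \sum_j(\lambda_j-\lambda_j')\langle v_l,v_j^*\rangle=0\quad(l\notin I).
$$

They form a polytope containing $\lambda$. There are at most $r+1$ equations, so a vertex $\lambda'$ has at most $r+1$ nonzero entries.

Set $y=x+\sum_j(\lambda_j-\lambda_j')v_j^*$. By (3.2) and the equations, $f_j(y)=t-\lambda_j'$ for $j\in I'$, and all other values are unchanged. The norm bound follows from $\|\lambda-\lambda'\|_1\le12N$. □

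### 3.1. Initializing the stepping lines and the names

We first reach all but $O(r)$ gradients, and all rows of $A$, from two stored lines.

**Lemma 3.** *There are $J=\{j_1,\dots,j_n\}\subseteq I$ with $N-n\le2r+1$, and moderate vectors $x',x'',\bar x',\bar x''$, such that*

- *$x'+lx''$ exposes $f_{j_l}$ for each $l\in[n]$;*
- *$\bar x'+l\bar x''$ exposes $\Lambda\langle a_l,\cdot\rangle-1$ for each $l\in[p]$.*

*All margins are at least $\varepsilon^{O(1)}$.*

*Proof.* If $I$ is empty, take $J$ empty. Otherwise pick $i\in I$ and apply Lemma 2 with $x=x_i$, $I'=I$ and $t=f_i(x_i)$. Call the resulting point $x_s$, and let $J=\{j\in I:f_j(x_s)=t\}$. Then $N-|J|\le 2r+1$, and all exceptional and barrier pieces are at most $t-\varepsilon$ at $x_s$.

With $\mu=\varepsilon/(2\sqrt\kappa d^3)$, put

$$
x(l)=x_s+\mu\sum_{h=1}^n(2hl-h^2)v_{j_h}^*\in\operatorname{Ker}A.
$$

This is affine in $l$, and $f_{j_h}(x(l))=t+\mu\big(l^2-(l-h)^2\big)$. The other regular pieces and the barrier pieces are unchanged. An exceptional piece changes by at most $2\mu\sqrt\kappa n^3\le\varepsilon$. Hence $x(l)$ exposes $f_{j_l}$ with margin $\mu$.

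For the barrier, put $\bar x(l)=A^+\xi(l)$, where

$$
\xi(l)_h=\frac{p^2+2hl-h^2}{2p^2}\in(0,1],\qquad h\in[p].
$$

Coordinate $l$ is at least $1/2$ and exceeds the others by at least $1/(2p^2)$. Since $\|\bar x(l)\|\le\sqrt{\kappa d}$, every $f_i$ is at most $3\sqrt{\kappa d}$ at this point. The desired piece is at least $\Lambda/2-1\ge4\sqrt{\kappa d}$. □

Storing an exposing point for each remaining piece would take $d$ numbers per piece. We show that $O(r)$ numbers suffice, because the oracle can supply the rest.

A *name* is a triple $(S,t,z)$. Here $S\subseteq J$ has size at most $r+1$, $|t|\le3$, and $z\in\mathbb R^d$ has at most $3r+2$ nonzero entries and $\|z\|_1\le13d^2\sqrt\kappa$. The *point* of the name is the orthogonal projection of $z$ onto

$$
H(S,t)=\{x\in\operatorname{Ker}A:\ f_j(x)=t\text{ for all }j\in J\setminus S\}.
$$

This flat is nonempty by Assumption 1(c). We record $S$ by positions on the first line, so a rounded name takes $O(rL)$ bits.

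**Lemma 4.** *For every $i\notin J$, the point of some name exposes $f_i$ with margin $\varepsilon$.*

*Proof.* Apply Lemma 2 with $x=x_i$, $I'=I\setminus\{i\}$ and $t=f_i(x_i)-\varepsilon\in[-1,3]$. The resulting point $y$ exposes $f_i$ with margin $\varepsilon$. Let $S=\{j\in J:f_j(y)<t\}$, and let $\pi$ be the projection onto $H(S,t)$. Then $|S|\le r+1$ and $\pi(y)=y$.

The conditions

$$
f_j(\pi(z))=f_j(y),\qquad j\in[N]\setminus(J\setminus S),
$$

are at most $3r+2$ affine equations in $z$, and $z=y$ solves them. Restrict the solutions to a closed orthant containing $y$. On this polyhedron $\|z\|_1$ is linear and attains its minimum at a vertex. That vertex has at most $3r+2$ nonzero entries and satisfies $\|z\|_1\le\|y\|_1\le13d^2\sqrt\kappa$. Every piece has the same value at $\pi(z)$ as at $y$. □

A name is decoded by Richardson iteration. With $\theta=2/(\kappa+\kappa^{-1})$, define

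$$
\Phi_{S,t}(x)=x-\theta\Big(\sum_{l=1}^p\langle a_l,x\rangle a_l+\sum_{j\in J\setminus S}(f_j(x)-t)v_j\Big). \tag{3.3}
$$

A *sweep* queries the $n+p\le d$ points of Lemma 3. One sweep evaluates (3.3) for many names at once.

**Algorithm 1: Initialize the memory**

1. Store $n$, $p$, $\Lambda$ and the four vectors of Lemma 3, rounded.
2. For each $i\notin J$, store the name given by Lemma 4, rounded.

**Algorithm 2: Access all gradients, with batch size $s$**

1. For $l=1,\dots,n$, query $x'+lx''$ and output the gradient.
2. Divide the names into batches of at most $s$. For each batch:
   - start one iterate at $z$ for each name $(S,t,z)$;
   - make $O(K)$ sweeps, each of which applies (3.3) to all the iterates;
   - query each final iterate and output the gradient.

**Theorem 5.** *Under Assumption 1, deterministic procedures that obtain every $v_i$ exactly from the oracle achieve the following bounds.*

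1. *$Q(0)\le2^{O(dL)}$.*
2. *If $M\ge CdL$, then $Q(M)\le2^{O(rL)}$.*
3. *If $M\ge C(d+r^2)L$, then $Q(M)\le N+O(Krd^2L/M)$.*
4. *If $M\ge CrdL$, then $Q(M)=N$.*

**Theorem 6.** *Let $d$ be sufficiently large, $r\ge32$, $\varepsilon\le d^{-8}$ and $\kappa\ge1+3/d$.*

1. *If $M\le cdL$, then $Q(M)\ge2^{cdL}$.*
2. *If $M\le cr^2\log(2N/r)$, then $Q(M)\ge(2N/r)^{cr}$. This holds even if only the initial state is limited to $M$ bits.*
3. *If $dL\le M\le crdL$, then $Q(M)\gtrsim rd^2L/M$.*

**Corollary 7.** *Fix $0<\nu<1$ and $b\ge8$. Let $\varepsilon=d^{-b}$, $32\le r\le N^{1-\nu}$, and let $d$ be sufficiently large. If $\kappa=1+d^{-\nu}$, then $Q(M)$ is given by (1.1), with constants depending on $\nu$ and $b$.*

*For any other admissible $\kappa\ge1+3/d$, the same bounds hold with the third upper bound multiplied by $O(\kappa^2\log d)$.*

In the setting of the corollary, the threshold for polynomially many queries is therefore $\Theta((d+r^2)\log d)$ bits, with or without near orthonormality. When $r\gg\sqrt d$ and $\kappa=1+d^{-\nu}$, a constant factor in memory takes the cost from $2^{\Theta(r\log d)}$ queries down to $O(d^2/r)$.

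Preprocessing is free in the definition of $Q$, but its query cost can also be bounded.

**Proposition 8.** *With unrestricted memory and exact arithmetic, $d^{O(1)}(2N/r)^{O(r)}$ queries determine any $F$ satisfying Assumption 1, and hence suffice to compute the initial states in Theorem 5. Under the hypotheses of Theorem 6, any initialization that enables access in $N$ queries needs at least $(2N/r)^{cr}-N$ queries in the worst case.*

### 3.2. Verification of Assumption 1 for the hard functions

Assume the hypotheses of Theorem 6. We hide shallow pieces at the vertices of a product of simplices. Put

$$
m=\lfloor r/8\rfloor,\quad D=\lfloor d/4\rfloor,\quad \delta=\varepsilon^{1/2},\quad \eta=\varepsilon^{3/8},\quad G=\lfloor\varepsilon^{-1/8}\rfloor,
$$

and $\Gamma=\{0,\eta,\dots,(G-1)\eta\}\subset[0,\varepsilon^{1/4}]$. Note that $m\ge4$, $G\ge d$ and $\log G\asymp L$.

Take integers $1\le k\le m$ and $q\ge4$ with $kq\le N/2$. Write $x=(y,z,w)\in\mathbb R^{kq}\times\mathbb R^D\times\mathbb R^D$, ignoring any remaining coordinates. Index $y$ by pairs $(\alpha,\beta)\in[k]\times[q]$. For $\sigma\in[q]^k$, let $\ell_\sigma(y)=\sum_\alpha y_{\alpha,\sigma(\alpha)}$. Let $y(\sigma)$ have entry $1/(2k)$ at each $(\alpha,\sigma(\alpha))$ and zeros elsewhere.

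An instance is specified by distinct *locations* $\sigma_1,\dots,\sigma_m\in[q]^k$, *payloads* $u_1,\dots,u_m\in\Gamma^D$, and a matrix $B\in\Gamma^{D\times kq}$. Its barrier has $\Lambda=1/\varepsilon$ and $Ax=(z-By,w)$. Its regular pieces are the $-y_{\alpha\beta}$. Its exceptional pieces are $0$ and

$$
g_\alpha(x)=\frac1{\sqrt q}\Big(\sum_\beta y_{\alpha\beta}-\frac1{2k}\Big),\qquad
h_i(x)=\delta\Big(\ell_{\sigma_i}(y)-\frac12+\delta+\langle u_i,w\rangle\Big), \tag{3.4}
$$

for $\alpha\in[k]$ and $i\in[m]$. We call the $h_i$ *hidden*.

**Lemma 9.** *Every such instance satisfies Assumption 1 and has at most $N$ pieces outside the barrier.*

*Proof.* There are $1+k+m\le3r/8$ exceptional pieces and at most $N/2$ regular ones. Condition (a) is immediate.

On the coordinates in use, $W$ differs from a signed permutation matrix by a matrix of norm $\|B\|\le d\varepsilon^{1/4}\le1/d$. Its singular values therefore lie in $[1-1/d,1+1/d]$, which gives (c).

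For (b), take $x=(y,By,0)$ with $y$ as in the table. In each case $\|y\|\le1/2$, so $x\in\mathbb B\cap\operatorname{Ker}A$.

| Piece | $y$ | Its value | Other pieces |
|---|---|---|---|
| $-y_{\alpha\beta}$ | $-e_{\alpha\beta}/2$ | $1/2$ | $\le0$ |
| $0$ | all entries $1/(4kq)$ | $0$ | $\le-\delta/4$ |
| $g_\alpha$ | $1/(2\sqrt q)$ on block $\alpha$, zero elsewhere | $\ge1/4$ | $\le0$ |
| $h_i$ | $y(\sigma_i)$ | $\varepsilon$ | $\le0$ |

The last row uses $\ell_{\sigma_j}(y(\sigma_i))\le\frac12-\frac1{2k}$ for $j\ne i$. □

**Lemma 10.** *If $h_i(x)=F(x)$ at any $x\in\mathbb R^d$, then*

$$
\|y-y(\sigma_i)\|_1\le5\delta,\qquad \|z-By(\sigma_i)\|_\infty\le\delta.
$$

*In particular, $x$ determines $\sigma_i$. If $k=1$, it also determines column $\sigma_i$ of $B$.*

*Proof.* Let $t=F(x)\ge0$. The barrier gives $\|Ax\|_\infty\le\varepsilon(t+1)$. Since $\|u_i\|_1\le1$, we have $|\langle u_i,w\rangle|\le\varepsilon(t+1)$.

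The regular pieces give $y':=y+t\mathbf 1\ge0$. The pieces $g_\alpha$ show that each block of $y'$ has sum at most $\tau:=\frac1{2k}+2qt$. Hence $\Delta:=k\tau-\ell_{\sigma_i}(y')\ge0$. On the other hand, $h_i(x)=t$ gives

$$
\ell_{\sigma_i}(y')\ge\ell_{\sigma_i}(y)\ge\tfrac12-\delta+t/\delta-\varepsilon(t+1).
$$

Therefore

$$
0\le\Delta\le\delta+\varepsilon-t\,(1/\delta-\varepsilon-2kq)\le2\delta-\frac{t}{2\delta}.
$$

So $t\le4\varepsilon$ and $\Delta\le2\delta$.

Let $y''$ have entry $\tau$ at each $(\alpha,\sigma_i(\alpha))$ and zeros elsewhere. Nonnegativity of $y'$ and the bound on its block sums give $\|y'-y''\|_1\le2\Delta$. Thus

$$
\|y-y(\sigma_i)\|_1\le kqt+2\Delta+2kqt\le5\delta.
$$

It follows that $\|z-By(\sigma_i)\|_\infty\le2\varepsilon+5\delta\varepsilon^{1/4}\le\delta$.

Distinct points $y(\sigma)$ are at $\ell^1$ distance at least $1/k>10\delta$, so $x$ determines $\sigma_i$. For $k=1$, the vector $By(\sigma_i)$ is half of column $\sigma_i$. Since $\delta<\eta/4$, rounding $2z$ to $\Gamma^D$ recovers that column. □

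### 3.3. Proof of Theorems

**Proof of Theorem 5.** Every piece has a moderate Lipschitz constant. An exposing point with margin $\varepsilon^{O(1)}$ therefore still exposes its piece after a perturbation of size $\varepsilon^{C}$, for a large enough constant $C$. In particular, the rounded lines work.

For statement 1, query an $\varepsilon^C$-net of $\mathbb B$ in a fixed order. For statement 4, store the first line and the at most $2r+1$ points $x_i$ with $i\notin J$. Each gradient then costs one query.

For the other two statements we analyze the decoding of a name. Let $W'$ have rows $a_l$, $l\in[p]$, and $v_j$, $j\in J\setminus S$. The matrix $W'W'^T$ is a principal submatrix of $WW^T$, so its eigenvalues lie in $[1/\kappa,\kappa]$.

The affine map $\Phi_{S,t}$ fixes $H(S,t)$ pointwise. Its linear part $\mathrm{Id}-\theta W'^TW'$ is the identity on $\operatorname{Ker}W'$ and has norm at most $\rho$ on the row space. Writing $\pi$ for the projection onto $H(S,t)$, we get

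$$
\|\Phi_{S,t}^{\,h}(z)-\pi(z)\|\le\rho^h\|z-\pi(z)\|.
$$

The initial distance is moderate, so $O(K)$ iterations reduce it to any fixed power of $\varepsilon$.

During a sweep, each answer supplies either $\Lambda a_l$, or $v_j$ together with $\gamma_j=\langle v_j,x\rangle-F(x)$. The sum in (3.3) can thus be accumulated term by term, using two stored vectors per name.

Since $\Phi_{S,t}$ is nonexpansive, errors from different iterations at most add. This includes the errors from rounding $z$, $t$ and $\Lambda$. There are $O(Kd)$ terms in all, and the iterates and partial sums remain moderate. So $O(L)$ bits per coordinate suffice, and a batch of $s$ names is decoded with $O(sdL)$ bits and $O(Kd)$ queries.

For statement 2, store only the data in step 1 of Algorithm 1. Run through all $2^{O(rL)}$ rounded names, decoding each and querying its point. By Lemmas 3 and 4, every gradient is returned.

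For statement 3, we may assume $M<CrdL$ by statement 4. Algorithm 1 stores $O((d+r^2)L)$ bits. This leaves room for a batch size $s\ge1$ with $s\asymp M/(dL)=O(r)$. Algorithm 2 then makes

$$
N+O\big(Kd\lceil(2r+1)/s\rceil\big)=N+O(Krd^2L/M)
$$

queries. □

**Proof of Theorem 6.** The proof uses two standard methods: compression against stored advice, as in Gennaro and Trevisan [9], and division of a run into windows, as in Borodin and Cook [10] and in [2].

We draw an instance from Section 3.2 at random. The payloads are always uniform, and independent of each other and of the other data. By averaging over the public string, it suffices to show that a deterministic procedure with $T$ queries succeeds with probability less than $1/2$. Note that deleting a piece does not change the answer to a query at which that piece is not returned.

*Success requires finding hidden pieces.* We claim that

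$$
\mathbb P\big[\text{success, and at most } m/2 \text{ hidden pieces are returned}\big]\le2^M(T+1)^mG^{-Dm/2}. \tag{3.5}
$$

Fix $B$ and the locations. On the event in (3.5), record the initial state and, for each $i$, either that $h_i$ is returned or, if it is not, a step whose output is within $\varepsilon$ of $\nabla h_i$. There are at most $2^M(T+1)^m$ records.

The record and the payloads of the returned pieces determine the whole run. Different payloads give gradients at distance at least $\delta\eta>2\varepsilon$, so the recorded outputs determine all the remaining payloads. There are at least $m/2$ of these. Each record therefore occurs with probability at most $G^{-Dm/2}$, which proves (3.5). This argument restricts only the initial state.

*Statement 1.* Take $k=1$, $q=m$, $\sigma_i=i$, and $B$ uniform in $\Gamma^{D\times m}$. Over all instances, the procedure can make at most $T2^M$ different queries. By Lemma 10, a fixed query returns $h_i$ for at most one value of column $i$. So some hidden piece is returned with probability at most $mT2^MG^{-D}$.

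We have $D\log G\asymp dL$. For $M\le cdL$ and $T\le2^{cdL}$ with $c$ small, both this probability and (3.5) are $o(1)$.

*Statement 2.* Take $B=0$, $k=m$ and $q=\lfloor N/(2m)\rfloor\ge\max\{4,2N/r\}$. Put $Z=q^m$, and choose the $m$ distinct locations uniformly among the $Z$ possibilities.

Fix the payloads. Record the initial state and, for each $i$, the first step at which $h_i$ is returned, or that there is none. This record determines the run. Indeed, at a first return Lemma 10 recovers the new location from the query, and every answer can then be computed from the pieces known so far.

The record thus determines the locations of all returned pieces. Since $Z-m\ge Z/2$, the probability that at least $m/2$ hidden pieces are returned is at most

$$
2^M(T+1)^m(Z/2)^{-m/2}. \tag{3.6}
$$

Suppose $2^M\le Z^{m/8}$ and $T+1\le Z^{1/8}$. Because $m\ge4$ and $Z\ge256$, (3.6) is at most $(4/Z)^{m/4}\le1/64$. Because $Z\le2^{mq}\le G^D$, (3.5) is at most $Z^{-m/4}\le1/256$. Hence $Q(M)\ge\lfloor Z^{1/8}\rfloor\ge Z^{1/16}$.

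The statement follows from $m\ge r/16$ and $q\ge2N/r$. Again only the initial state was restricted.

*Statement 3.* Use the distribution from statement 1, and put

$$
s=4+\left\lceil\frac{2M}{D\log G}\right\rceil\asymp\frac{M}{dL}.
$$

For $c$ small, $s\le m/2$. Fix the payloads and a window of $\lfloor D/2\rfloor$ consecutive steps. Record the state at the start of the window and the index of the piece returned at each step. There are at most $2d\le G^2$ pieces, so there are at most $2^MG^D$ records.

A record identifies the set $R$ of rows of $B$ that occur in the returned barrier pieces, and $|R|\le D/2$. Given the record and these rows, the coefficients of every returned piece are known. Hence all queries in the window are determined.

Suppose the record contains $s$ distinct hidden pieces. By Lemma 10, the queries determine the corresponding $s$ columns of $B$. These columns have at least $sD/2$ entries outside the rows $R$. Conditioning on the rows $R$, we see that this record occurs with probability at most $G^{-sD/2}$. So the window returns $s$ distinct hidden pieces with probability at most

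$$
2^MG^{D-sD/2}\le G^{-D}.
$$

Now take $T=\lfloor m/(2s)\rfloor\lfloor D/2\rfloor$ and divide the run into $\lfloor m/(2s)\rfloor$ windows. Except with probability $mG^{-D}$, at most $m/2$ hidden pieces are returned.

For $c$ small we have $2^M\le G^{Dm/4}$, and also $T+1\le G^2$. Thus (3.5) is $o(1)$, and so is the probability of success. Therefore

$$
Q(M)>T\gtrsim mD/s\gtrsim rd^2L/M.\qquad\square
$$

**Proof of Corollary 7.** Here $L=b\log d$. If $\kappa=1+d^{-\nu}$, then $\rho\le d^{-\nu}$ and $K\le\lceil b/\nu\rceil$. In general $K=O(\kappa^2\log d)$.

The second range in (1.1) is empty unless $r\ge\sqrt d$. In that case $N/r\ge N^\nu\ge d^{\nu/2}$, so $\log(2N/r)\asymp\log d$. In the third range $rd^2\log d/M\ge d>N$, so the additive term $N$ is absorbed. The claims now follow from Theorems 5 and 6. □

**Proof of Proposition 8.** An initialization followed by $N$ access queries is a procedure with an empty initial state. The lower bound thus follows from statement 2 of Theorem 6.

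For the upper bound, we first learn the barrier. Its gradients are recognized by having norm greater than $2$. Query an orthonormal basis of the common kernel of the barrier gradients found so far. A missing row $a_l$ is at distance at least $\kappa^{-1/2}$ from their span, so some basis vector $e$ satisfies

$$
\Lambda|\langle a_l,e\rangle|-1\ge9>\max_if_i(e).
$$

That query returns a new row, up to sign and the factor $\Lambda$. So $O(d^2)$ queries determine the barrier.

We then probe vertices, following Dobkin, Edelsbrunner and Yap [11]. On $\operatorname{Ker}A$, let $g$ be the maximum of $-1$ and the $f_i$ found so far. Its epigraph is defined by at most $N+1$ inequalities. By Assumption 1(c), their number exceeds the rank of their normals by at most $r$.

A minimal face of the epigraph is determined by omitting at most $r$ inequalities and making the rest tight. An extreme ray of its recession cone, modulo the lineality space, is similarly determined by omitting at most $r+1$. Hence the epigraph equals $\operatorname{conv}X+\operatorname{cone}Y$ with

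$$
|X|,|Y|\le2d+\sum_{j\le r+1}\binom{N+1}{j}\le 2d+(2N/r)^{O(r)}.
$$

For $\lambda$ large enough, the convex hull of $X+\lambda(Y\cup\{0\})$ contains the graph of $g$ over $\mathbb B\cap\operatorname{Ker}A$. Query the $x$-parts of these points. If $F>g$ at one of them, the oracle returns a new piece. Otherwise all these points lie in the epigraph of $F$. Convexity then gives $F\le g$ on $\mathbb B\cap\operatorname{Ker}A$, and Assumption 1(b) shows that no piece is missing. There are at most $N+1$ rounds. □
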